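# How Much Can Rerooting Gain? Sharp Rates for Sherali-Adams Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Rowland and Weller showed that rerooting a binary graphical model can change the value of its Sherali-Adams relaxation $\mathbb L_r$ at every level $r\ge2$ except $r=3$. We determine how large the change can be. Measuring scores from their mean under the uniform distribution, we prove that for potentials of fixed even maximum order $k$, the worst-case ratio between the LP values of two rerootings is $1+\Theta_k(r^{k/2-2})$ as $r\to\infty$. The possible gain therefore vanishes for pairwise models, stays of constant size for $k=4$, and grows polynomially for $k\ge6$. For pairwise models and even $r$, the ratio is exactly $(r+1)/(r-1)$. Measured instead as a fraction of total potential strength, the worst-case gain is $\Theta(k/r)$, uniformly over even $k\le r$, for all large $r$. The same rates describe the passage from $\mathbb L_r$ to $\mathbb L_{r+1}$. In the worst case, then, a change of root achieves a constant fraction of what a full additional level can.

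## 1 Introduction

A standard approach to MAP inference in a binary graphical model is to maximize expected score over the Sherali-Adams polytope $\mathbb L_r$, which enforces consistency on clusters of $r$ variables [18]. For fixed $r$, moving up one level multiplies the size of this linear program (LP) by a factor of order $n$, the number of variables.

Rerooting offers a cheaper way to improve the bound. It was introduced for pairwise models by Weller [20] and extended to all orders by Rowland and Weller [16]. A model $M$ is replaced by an equivalent model $M_i$ with the same number of variables. Theorem 21 of [16] shows that this can improve the LP value whenever $r\ne3$. That theorem is qualitative, and its examples use potentials of order $r$ or $r-1$. It leaves open how much can be gained, particularly when the order of the potentials is fixed.

We answer this question with matching upper and lower bounds. Throughout, $k$ is an even bound on the order of the potentials. Our contributions are as follows:

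- In §4, we bound the gain from one additional level, and hence from any rerooting, independently of $n$. For pairwise models and even $r$, the bound on the ratio is attained exactly.
- In §5, for every large $r$, we construct a pairwise model of total strength $O(r)$ whose LP has error 1 at the original root and is tight after rerooting.
- In §6.1, we amplify this example to show that, for fixed $k$ and large $r$, the worst-case ratio of centered LP values is $1+\Theta_k(r^{k/2-2})$. Perhaps surprisingly, for $k\ge6$ the root can matter more as the relaxation becomes stronger.
- In §6.2, we show that for large $r$ and $k\le r$, the worst-case gain per unit of potential strength is $\Theta(k/r)$.

### 1.1 Background and discussion of theoretical contributions

The closest earlier work is [16], which builds on [4; 20]. We use its description of rerooted polytopes, and we quantify the inclusions in its diagram (4). For even $r$, the example in [16, Theorem 21] has order $r$, attains the ratio $(r+1)/(r-1)$, and gains a fraction $2/(r+1)$ of the total strength. For large $r$, we obtain an unbounded ratio already at order 6, and a constant fraction at order $r$.

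Much is known about the gap between Sherali-Adams relaxations and the true optimum [3; 9; 14]. Recently, Kothari and Lin [11] used sampling to prove a sharp approximate Cauchy-Schwarz inequality for these relaxations, with error measured by the coefficient norm that we also use. Our problem requires control of a single step of the hierarchy, so the level at which an example is solved must be known exactly. We are not aware of earlier sharp rates for this step. Measuring scores from the uniform mean follows [8], and comparing relaxations by a worst-case ratio follows [6].

Several ingredients are borrowed. Lemma 13 is the moment-correction argument of O'Donnell and Zhao [15]. The odd clique in Proposition 5 is a classical hard instance for relaxations of MAXCUT [4; 12]. Our gadget uses Tseitin parity systems on expanders [7; 19], and hides a violated constraint by a cops-and-robber argument [5; 17]. Its simulation property (G3) is modeled on private circuits [1; 10]. The substitution of parities for variables in §6.2 is standard in proof complexity.

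What we add is a one-step extension with optimal order of loss, a linear-size pairwise model with an exact root-dependent threshold, and an amplification which preserves that threshold.

## 2 Graphical models and rooted relaxations

We write binary variables as spins $s_v\in\{\pm1\}$, and put $\chi_S=\prod_{v\in S}s_v$. Every score function has a unique expansion $f=\sum_S\hat f(S)\chi_S$. Up to an affine change, the $\chi_S$ are the even (pure) potentials of [16]. The *order* of $f$ is its degree. Its *mean* and *total strength* are
$$\bar f=\hat f(\emptyset),\qquad \|f\|=\sum_{S\neq\emptyset}|\hat f(S)|.$$

Let $M$ be a model on $V=\{1,\dots,n\}$. *Uprooting* multiplies each monomial of odd degree by a new spin $s_0$. This gives a score $f$ on $V^+=V\cup\{0\}$ which is *flipping-invariant*: $f(-s)=f(s)$. The *rerooted* model $M_i$ is obtained by clamping $s_i=1$, so that $M_0=M$. Every flipping-invariant $f$ arises in this way. For even $k$, if $M$ has order at most $k$, then so do $f$ and every $M_i$. This is why we take $k$ even.

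We represent pseudomarginals by a signed measure $\nu$ of total mass 1, and write $\nu(f)=\sum_s\nu(s)f(s)$. We call $\nu$ *positive on $U$* if its marginal on $U$ is nonnegative, and *$r$-positive* if this holds whenever $|U|\le r$. Every locally consistent family of distributions comes from such a measure: use the family to define $\nu(\chi_S)$ when $S$ lies in a cluster, and set the other moments to zero.

**Definition 1 (LP values).** For $f$ of order at most $r$, let
$$\begin{aligned}
\mathrm{LP}_r(f)&=\max\{\nu(f):\nu\text{ is $r$-positive}\},\\
\mathrm{LP}^i_r(f)&=\max\{\nu(f):\nu\text{ is positive on }U\cup\{i\}\text{ whenever }|U|\le r\}.
\end{aligned}$$

Theorem 17 of [16] gives a score-preserving bijection between $\mathbb L_r$ for $M_i$ and the polytope defined by flipping-invariant, locally consistent marginals on the $(r+1)$-clusters containing $i$. Averaging $\nu$ with its flip preserves positivity and the value of any uprooted score $f$. Hence $\mathrm{LP}^i_r(f)$ is exactly the optimum of $M_i$ over $\mathbb L_r$. Directly from the definitions,
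$$\max f\le \mathrm{LP}_{r+1}(f)\le\mathrm{LP}^i_r(f)\le\mathrm{LP}_r(f).\tag{1}$$
We call root $i$ *tight* if $\mathrm{LP}^i_r(f)=\max f$.

If $f$ does not involve $s_0$, then $\mathrm{LP}^0_r(f)=\mathrm{LP}_r(f)$, since $s_0$ can be made independent of the other spins. All our examples have this form.

## 3 Measuring the gain from rerooting

Any nonzero gap can be enlarged by scaling the potentials, so a normalization is needed. We study two.

**Definition 2 (Worst-case gains).** For even $k$ with $2\le k\le r$, let
$$\rho_k(r)=\sup\frac{\mathrm{LP}^i_r(f)-\bar f}{\mathrm{LP}^j_r(f)-\bar f},\qquad
\delta_k(r)=\sup\frac{\mathrm{LP}^i_r(f)-\mathrm{LP}^j_r(f)}{\|f\|}.$$
The suprema range over all $n$, all nonconstant flipping-invariant $f$ of order at most $k$, and all $i,j\in V^+$.

Both quantities have a geometric meaning. Project the relaxation for each root onto the moments of orders $2,4,\dots,k$. Then $\rho_k(r)$ is the least dilation about the uniform distribution which always makes one such polytope contain another. Similarly, $\delta_k(r)$ is the supremum of their Hausdorff distances in $\ell_\infty$. In this language, Weller's theorem on the triplet polytope [20, Theorem 3] says that $\rho_2(3)=1$.

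## 4 Upper bounds

By (1), it suffices to compare $\mathrm{LP}_r$ with $\mathrm{LP}_{r+1}$. Put $m=r+1$. We may assume there are at least $m$ spins, since otherwise both relaxations are exact.

**Lemma 3 (Resampling one spin).** *Let $\nu$ be $r$-positive. Let $\xi\in\{\pm1\}^m$ be an exchangeable random vector, with $\mu_j=\mathbb E[\xi_1\cdots\xi_j]$. Define $\nu'$ by*
$$\nu'(\chi_S)=\Big(1-\frac{|S|}{m}\Big)\,\mu_{|S|}\,\nu(\chi_S)\qquad(|S|\le m),$$
*with all other moments zero. Then $\nu'$ is $m$-positive.*

*Proof.* Fix $U$ of size $m$, and choose $v\in U$ uniformly. Sample the spins of $U\setminus\{v\}$ from $\nu$, and sample $s_v$ uniformly. Then multiply coordinatewise by an independent copy of $\xi$. The resulting probability distribution has the stated moments for all $S\subseteq U$, so it is the marginal of $\nu'$ on $U$. □

Resampling shrinks moments of different orders by different amounts. To bound a ratio, we choose $\xi$ to equalize the shrinkage. This gives the following result, proved in the Appendix §8.1.

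**Theorem 4 (Gain from one level).** *Let $k$ be even with $2\le k\le r$, let $m=r+1$, and let $f$ be any score of order at most $k$. Then*
$$\mathrm{LP}_r(f)-\mathrm{LP}_{r+1}(f)\le\frac km\|f\|,\qquad
\mathrm{LP}_r(f)-\bar f\le\Lambda\,\big(\mathrm{LP}_{r+1}(f)-\bar f\big),$$
*where one may take:*

1. *$\Lambda=\frac{m}{m-k}\big(1+2ke^km^{k/2-2}\big)$ in general;*
2. *$\Lambda=\frac m{m-k}$ if $k=2$, or if $f-\bar f$ is homogeneous of degree $k$;*
3. *$\Lambda=\frac{3m}{m-4}$ if $k=4$ and $f$ is flipping-invariant.*

**Proposition 5 (Pairwise models at even levels).** For even $r\ge2$, we have $\rho_2(r)=(r+1)/(r-1)$.

*Proof.* Theorem 4 and (1) give the upper bound. For the lower bound, take $f=-\sum_{1\le a<b\le r+1}s_as_b$. Every root $j\neq0$ is tight, because one cluster contains all the spins of $f$. The maximum score is $r/2$.

On each $r$-subset of $V$, take the uniform distribution over configurations with sum zero. These distributions are consistent by symmetry, and have pair moments $-1/(r-1)$. Hence $\mathrm{LP}^0_r(f)\ge\frac r2\cdot\frac{r+1}{r-1}$. □

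## 5 A pairwise model with an exact threshold

The clique gains only $O(1/r^2)$ of its total strength. We now construct a model which gains $\Omega(1/r)$, for large $r$ of either parity.

The idea is to place three contradictory parity constraints on $m=r+1$ spins, so that the contradiction is visible only to a cluster containing all of them. We then express each constraint by pairwise potentials. The additional spins must be few, and they must not give a smaller cluster access to the contradiction. The next lemma, proved in §8.2, provides this.

**Lemma 6 (Parity gadget).** *There is an absolute constant $C\ge1$ such that the following holds for all large $m$. Let $S$ be a nonempty set of spins, of even size at most $0.7m$. For $x\in\{\pm1\}^S$, put $\psi(x)=(1+\chi_S(x))/2$.*

*There are a set $Y$ of at most $Cm$ new spins and a flipping-invariant quadratic $H(x,y)$ with $\bar H+\|H\|\le Cm$. For each $x$, there are also a probability distribution $P(\cdot|x)$ and a signed measure $\kappa(\cdot|x)$ of mass 1 on $\{\pm1\}^Y$. These satisfy:*

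- **(G1)** *$H-\psi$ is a sum of nonnegative functions, each depending on at most $0.8m$ spins.*
- **(G2)** *$P(\cdot|x)$ is supported on $\{y:H(x,y)=\psi(x)\}$. If $\psi(x)=0$, then $\kappa(\cdot|x)=P(\cdot|x)$.*
- **(G3)** *For $T\subseteq Y$ with $|T|<0.7m$, the marginals on $T$ satisfy $0\le\kappa_T(\cdot|x)\le C\,P_T(\cdot|x)$. Moreover, the map $x\mapsto\kappa_T(\cdot|x)$ depends on at most $|T|$ coordinates.*

**Definition 7 (Base model).** Let $I$ be a set of $m$ spins, called *wires*. Partition it into $I_1,I_2,I_3$, with each size congruent to $m$ modulo 2 and within 2 of $m/3$. The sets $S_\gamma=I\setminus I_\gamma$ have even size, which is at most $0.7m$ for large $m$. Apply Lemma 6 to each $S_\gamma$, using disjoint sets $Y_\gamma$, to obtain $\psi_\gamma,H_\gamma,P_\gamma,\kappa_\gamma$. Put
$$\mathcal H=H_1+H_2+H_3.$$

Each wire lies in exactly two of the $S_\gamma$, so $\chi_{S_1}\chi_{S_2}\chi_{S_3}=1$. Therefore
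$$\psi_1+\psi_2+\psi_3\ge1,\tag{2}$$
and equality is attained. By (G1) and (G2), $\min\mathcal H=1$.

In §6.1 we shall need pseudomarginals of low energy under which some wires are biased. Put $u=2\lfloor m/200\rfloor$, and fix sets $J_\gamma\subseteq I_{\gamma+1}\subseteq S_\gamma$ of size $u$, with indices modulo 3. Let $\pi_\beta$ be the product distribution on wires with mean $\beta$ on $J_1\cup J_2\cup J_3$ and mean 0 elsewhere.

**Lemma 8 (Biased pseudomarginals).** *For all large $m$ and all $\beta\in[0,1]$, there is an $(m-1)$-positive $\nu$ with $\nu(\mathcal H)\le6C^3\beta$ whose marginal on $J_1\cup J_2\cup J_3$ agrees with $\pi_\beta$.*

The proof is in §8.2.

**Theorem 9 (Pairwise separation).** *For every large $r$, take $m=r+1$ and $f=-\mathcal H$. This pairwise model has $O(r)$ spins and $\|f\|=O(r)$. For every wire $j$,*
$$\mathrm{LP}_r^0(f)=0,\qquad \mathrm{LP}^j_r(f)=\max f=-1.$$

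*Proof.* By (G1), $\mathcal H$ is a sum of nonnegative functions of at most $r$ spins, so $\mathrm{LP}^0_r(f)\le0$. Lemma 8 with $\beta=0$ gives equality.

Any $\nu$ feasible for root $j$ is positive on $I$. Hence (G1) and (2) give $\nu(\mathcal H)\ge\nu(\psi_1+\psi_2+\psi_3)\ge1$. □

In particular, at every sufficiently large level, odd levels included, the LP value depends on the root already for pairwise models.

## 6 Sharp rates for higher-order models

### 6.1 The ratio changes behavior at order four

Theorem 9 gives a ratio of only $1+\Theta(1/r)$, because the mean of $\mathcal H$ is of order $r$. To amplify it, we multiply $\mathcal H$ by a polynomial which is small on typical configurations but equals 1 under our pseudomarginals.

The difficulty is that the cluster $I$ is already full, so it has no room for the spins of this multiplier. We resolve this by using the biased wires as a proxy for them.

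Add a set $J_0$ of $u$ new spins. For even $k\ge4$ and $\beta=(24\,C^3\,5^{k-2})^{-1}$, define
$$\tau_0=\frac1u\sum_{v\in J_0}s_v,\qquad \tau_\gamma=\frac1{\beta u}\sum_{v\in J_\gamma}s_v\quad(\gamma=1,2,3),$$
$$F=\tau_0^{k-2}(2\tau_0^2-1)-(5\tau_0)^{k-2}\,\mathcal H-2\sum_{\gamma=1}^3\big(5(\tau_0-\tau_\gamma)\big)^k.\tag{3}$$
This score is flipping-invariant and has order at most $k$. The first term rewards large $|\tau_0|$, and the second charges the energy $\mathcal H$ when $|\tau_0|$ is large. The third forces the wires to reflect the value of $\tau_0$.

In §8.3 we show that, for large $r$ and any wire $j$,
$$\mathrm{LP}^0_r(F)\ge\tfrac12,\qquad \mathrm{LP}^j_r(F)=\max F=0,\qquad 0<-\bar F=O_k(r^{2-k/2}).\tag{4}$$
Together with Theorems 4 and 9, this yields our main result.

**Theorem 10 (Worst-case ratio).** *For each even $k\ge2$ there are constants $c_k,C_k>0$ such that, for all $r$ sufficiently large in terms of $k$,*
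$$1+c_k\,r^{k/2-2}\le\rho_k(r)\le1+C_k\,r^{k/2-2}.$$
*The lower bound is witnessed by a model with $O(r)$ spins for which the better root is tight.*

Mixing orders is essential here. By Theorem 4(2), if the uprooted model has pure potentials of a single order $k$, then the ratio is at most $(r+1)/(r+1-k)$.

### 6.2 The gain per unit of strength

Replacing each spin of $\mathcal H$ by a product of $\Theta(k)$ spins raises the threshold level by a factor $\Theta(k)$ and leaves the total strength unchanged. With suitable group sizes, the threshold remains exact. See §8.3 for the proof.

**Theorem 11 (Worst-case additive gain).** *There are absolute constants $c>0$ and $r_0$ such that, for all $r\ge r_0$ and all even $k$ with $2\le k\le r$,*
$$c\,\frac{k}{r+1}\le\delta_k(r)\le\frac k{r+1}.$$

**Corollary 12 (Consecutive levels).** *Proposition 5 and the bounds of Theorems 10 and 11 remain true if, in Definition 2, $\mathrm{LP}^i_r$ and $\mathrm{LP}^j_r$ are replaced by $\mathrm{LP}_r$ and $\mathrm{LP}_{r+1}$, and $f$ ranges over all nonconstant scores of order at most $k$.*

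*Proof.* The upper bounds are Theorem 4. The lower bounds follow from (1). □

## 7 Conclusion

We have determined, up to constants and at all large levels, how much rerooting can improve a Sherali-Adams bound for MAP inference. The additive gain is at most a fraction $k/(r+1)$ of the total strength, and this rate is attained. For fixed even $k$, the worst-case ratio is $1+\Theta_k(r^{k/2-2})$, which reveals a qualitative difference between pairwise and higher-order models.

These are worst-case statements. Our lower-bound constants are small, and apart from Proposition 5 the constructions need large $r$. We have not determined $\rho_2(r)$ exactly for odd $r\ge5$. It would also be interesting to know whether $\rho_4(r)$ converges; our results place its limit points in $(1,3]$.

# APPENDIX

## 8 Proofs of results from the main paper

### 8.1 Proofs of results from §4: Upper bounds

We use the following consequence of hypercontractivity [13, Theorem 9.22]. If $p$ has degree at most $k$, then $\|p\|_2\le e^k\|p\|_1$ under the uniform distribution on the cube.

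**Lemma 13 (Prescribing moments, after [15]).** *For any real vector $b=(b_S)_{1\le|S|\le k}$, there is a nonnegative measure on $\{\pm1\}^m$ with these moments and with total mass $2e^k\|b\|_2$.*

*Proof.* The case $b=0$ is trivial. Otherwise, rescale so that $2e^k\|b\|_2=1$. Suppose that no probability distribution has moments $b$. A separating hyperplane then gives $p=\sum_{1\le|S|\le k}p_S\chi_S$ with
$$\max p<\sum_S p_Sb_S\le\tfrac12e^{-k}\|p\|_2.$$
But $p$ has mean zero, so $\max p\ge\frac12\|p\|_1\ge\frac12e^{-k}\|p\|_2$, a contradiction. □

**Proof of Theorem 4.** Let $\nu$ attain $\mathrm{LP}_r(f)$, and apply Lemma 3 with $\xi\equiv\mathbf 1$. Since $|\nu(\chi_S)|\le1$ for $|S|\le r$,
$$\nu(f)-\nu'(f)=\sum_S\frac{|S|}m\hat f(S)\,\nu(\chi_S)\le\frac km\|f\|.$$
In the homogeneous case, the same choice gives $\nu'(f)-\bar f=(1-k/m)(\nu(f)-\bar f)$.

For the remaining claims, put $a_j=m/(m-j)$. It suffices to find a nonnegative measure $\sigma$ on $\{\pm1\}^m$, of mass $\Lambda'\le\Lambda$, whose moments of order $j$ all equal $a_j$ for each order $j\ge1$ occurring in $f$. Indeed, we may symmetrize $\sigma$ and draw $\xi$ from $\sigma/\Lambda'$. Lemma 3 then gives $\nu'(f)-\bar f=(\nu(f)-\bar f)/\Lambda'$.

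*General $k$.* Place mass $(a_k+a_{k-1})/2$ at $\mathbf 1$, and mass $(a_k-a_{k-1})/2$ at $-\mathbf 1$. This measure has mass $a_k$. Its even moments equal $a_k$ and its odd moments equal $a_{k-1}$. It is therefore correct at orders $k$ and $k-1$, which settles the case $k=2$.

For $k\ge4$, at most $m^{k-2}$ moments remain to be corrected. Each has error at most $a_k-1=a_kk/m$. Lemma 13 corrects them all, using additional mass at most $2ke^ka_km^{k/2-2}$.

*The flipping-invariant case with $k=4$.* Only orders 2 and 4 matter. Let $m'$ be the even member of $\{m,m+1\}$. The first $m$ coordinates of a uniform zero-sum vector in $\{\pm1\}^{m'}$ have moments
$$\mu_2=-\frac1{m'-1},\qquad \mu_4=\frac3{(m'-1)(m'-3)}.$$
Give this distribution mass $w=(a_4-a_2)/(\mu_4-\mu_2)$, and add mass $a_2-w\mu_2$ at $\mathbf 1$. The moments of orders 2 and 4 are then $a_2$ and $a_4$. The total mass is
$$a_2+(m'-3)(a_4-a_2)\le\frac m{m-2}+\frac{2m}{m-4}\le\frac{3m}{m-4}.\qquad\square$$

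### 8.2 Proofs of results from §5: The pairwise model

**Proof of Lemma 6.** We use the existence of cubic expanders [2]. There is an absolute $\alpha\in(0,1]$ such that, for every large even $N$, some 3-regular graph on $N$ vertices has the following property: each vertex set $X$ with $|X|\le N/2$ has at least $\alpha|X|$ neighbors outside $X$.

Fix the absolute constants
$$d=\lceil1+1/\alpha\rceil,\qquad C_1=(16d+4)(3d+7),\qquad q=10C_1,$$
and put $t=\lceil0.7m/q\rceil$, $p=4t$ and $N=4dp$.

**Step 1: Blocks.** A *block* consists of an expander on $N$ vertices and $p$ further vertices, called *ports*. Each port is joined to $d$ expander vertices, and these neighborhoods are disjoint.

Suppose a set $W$ of fewer than $p$ vertices is deleted from a block, and let $W'$ be its part in the expander. We claim that the expander minus $W'$ has a component with more than $N/2$ vertices, which we call the *giant*. If not, some union of components has size between $N/4$ and $N/2$. Its outside neighbors lie in $W'$, so $|W'|\ge\alpha N/4\ge p$, a contradiction.

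Now apply expansion to the union of the other components. This shows that at most $(1+1/\alpha)|W'|\le d|W'|$ expander vertices lie outside the giant.

Call a port *live* if it is not in $W$ and has a neighbor in the giant, and *dead* otherwise. Since port neighborhoods are disjoint, at most $|W'|$ undeleted ports are dead. If $|W|\ge p$, declare all ports dead. In both cases, **at most $|W|$ ports are dead**. Enlarging $W$ can only shrink the giant and the set of live ports.

**Step 2: A grid of blocks.** Arrange $q^2$ blocks in a $q\times q$ grid, and divide the ports of each into four sides of size $t$. Join the facing sides of adjacent blocks by a perfect matching, called a *link*. This gives a connected graph $\Gamma$ with $O(m)$ vertices. Its *terminals* are the $qt$ left-side ports of the first column.

We claim that each vertex set $W$ with $|W|<qt$ determines a component $K(W)$ of $\Gamma-W$ such that:

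- (a) at most $|W|$ terminals lie outside $K(W)$;
- (b) $K(W)$ contains at least a fraction $1/(4q^2)$ of the vertices of $\Gamma$;
- (c) $K(W^*)\subseteq K(W)$ whenever $W\subseteq W^*$ and $|W^*|<qt$.

Call a link *open* if one of its edges has two live ends. Call a row or column open if all the links along it are open. A link which is not open contains at least $t$ dead ports, so there are fewer than $q$ such links. Hence some row and some column are open.

Every open row meets every open column. Thus the giants of all blocks in open rows and columns lie in one component, which we define to be $K(W)$.

For (a), a terminal in an open row lies in $K(W)$ unless it is dead. In any other row, charge the $t$ terminals to $t$ dead ports of a link in that row. No dead port is counted twice, which proves (a). Property (b) holds because $K(W)$ contains a giant and each block has at most $2N$ vertices. Property (c) follows from the monotonicity in Step 1.

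**Step 3: The energy.** Attach the spins of $S$ to distinct terminals, as half-edges. Since $|S|$ is even, the number of vertices of odd degree, counting half-edges, is even.

Choose a spanning tree of $\Gamma$ which uses at most one edge of each link. Pair up the odd-degree vertices, and double each tree edge which lies on an odd number of the tree paths joining the pairs. Now every degree $d_v$ is even and at most $2d+4$, and each link has at most $t+1$ edges. Step 2 is unaffected.

Put a new spin on each full edge. Choose signs $c_v$ with $\prod_vc_v=-1$, and call $v$ *satisfied* if $\prod_{e\ni v}s_e=c_v$, where the product includes any half-edge at $v$. Give $v$ a further $L_v$ spins $z_{v,l}$, where $L_v=d_v/2$ if $c_v=1$, and $L_v=d_v/2+1$ otherwise. Let $Y$ consist of all these new spins, and set
$$H=\sum_vh_v,\qquad h_v=\Big(\frac12\sum_{e\ni v}s_e+\sum_{l=1}^{L_v}z_{v,l}\Big)^2.$$
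This is a flipping-invariant quadratic. Both $|Y|$ and $\bar H+\|H\|$ are $O(m)$.

If $n_v$ of the spins $s_e$ at $v$ equal $-1$, then $\frac12\sum_{e\ni v}s_e=d_v/2-n_v$. The sum of the $z_{v,l}$ ranges over the integers in $[-L_v,L_v]$ with the parity of $L_v$. Hence $\min_{z_v}h_v$ is 0 if $v$ is satisfied, and 1 otherwise. Fix a minimizing choice of $z_v$ as a function of the spins $s_e$ at $v$.

Multiplying the vertex conditions shows that the number of unsatisfied vertices is congruent to $\psi(x)$ modulo 2. Also, for any $v$, we can satisfy all vertices other than $v$ by adjusting the edges of a spanning tree from the leaves towards $v$. It follows that $\min_yH(x,y)=\psi(x)$.

**Step 4: Property (G1).** Number the blocks column by column from the left, and from top to bottom within each column. Let $H^{(b)}$ be the sum of $h_v$ over block $b$. Let $R_b$ be the minimum of $\sum_{b'\ge b}H^{(b')}$ over those spins of $Y$ which occur only in blocks numbered at least $b$. Then $R_1=\psi$ and $R_{q^2+1}=0$, so
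$$H-\psi=\sum_{b=1}^{q^2}\big(H^{(b)}+R_{b+1}-R_b\big).$$
Each summand is nonnegative by the definition of $R_b$.

The $b$th summand depends on the spins of $H^{(b)}$, of which there are at most $C_1t$. Beyond these, it depends in each row on at most one horizontal link or one group of at most $t$ half-edges. For large $m$, the total is at most
$$C_1t+q(t+1)=1.1\,qt+q\le0.77m+2.1q\le0.8m.$$

**Step 5: Properties (G2) and (G3).** Let $P^v(\cdot|x)$ be uniform over the edge assignments satisfying all vertices other than $v$, with the spins $z$ set by the fixed minimizing rules. Let $P$ be the average of $P^v$ over all vertices $v$. Each $P^v$ is supported on $\{H=\psi\}$. If $\psi(x)=0$, then all the $P^v(\cdot|x)$ coincide.

Assign each spin of $Y$ an *owner*: the vertex $v$ for $z_{v,l}$, and a fixed endpoint for an edge spin. Given $T\subseteq Y$ with $|T|<0.7m$, let $W$ be its set of owners. We make two observations about the marginal $P^v_T(\cdot|x)$.

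First, it is the same for all $v\in K(W)$. This needs proof only when $\psi(x)=1$. In that case, flip the edge spins along a path from $v$ to $v'$ inside $K(W)$. This is a bijection which moves the unsatisfied vertex from $v$ to $v'$. It changes no edge incident to $W$, and hence no spin of $T$.

Second, this common marginal does not depend on any spin of $S$ attached to a terminal $a\in K(W)$. To see this, take $v=a$. That spin then affects neither the allowed edge assignments nor the spins $z$ at vertices of $W$. By (a), the marginal depends on at most $|W|\le|T|$ coordinates of $x$.

Call the common marginal $\kappa_T(\cdot|x)$. If $T\subseteq T^*$ and $|T^*|<0.7m$, then by (c) a single vertex $v$ serves for both sets. So these marginals are locally consistent, and they come from a signed measure $\kappa(\cdot|x)$. When $\psi(x)=0$, we take this measure to be $P(\cdot|x)$. Finally, (b) gives $P_T\ge\kappa_T/(4q^2)$. Choosing $C$ large enough completes the proof. □

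**Proof of Lemma 8.** Put $\varphi=1-\chi_{S_1}-\chi_{S_2}-\chi_{S_3}$ and $\eta=2C^3\beta$. Writing $x$ for the configuration of all the wires, define
$$\nu(x,y)=\frac{\pi_\beta(x)}{1+\eta}\Big[\varphi(x)\prod_{\gamma=1}^3\kappa_\gamma(y_\gamma|x)+\eta\prod_{\gamma=1}^3P_\gamma(y_\gamma|x)\Big].\tag{5}$$
Let $\mathbb E_w$ denote averaging over a single wire $w$ under $\pi_\beta$. Call $w$ *unbiased* if it lies outside $J_1\cup J_2\cup J_3$. A wire $w\in I_\gamma$ lies in the two sets $S_{\gamma'}$ with $\gamma'\ne\gamma$. Therefore
$$\mathbb E_w\varphi\ge-2\beta\quad\text{always},\qquad \mathbb E_w\varphi=2(1-\psi_\gamma)\quad\text{if $w$ is unbiased}.\tag{6}$$
For large $m$, each $I_\gamma$ has at least $m/3-2-u>0.3m$ unbiased wires.

*Mass and marginal.* Averaging $\varphi$ over all unbiased wires gives 1. So $\nu$ has mass 1 and the required marginal on $J_1\cup J_2\cup J_3$.

*Energy.* Consider the contribution of the first term of (5) to $\nu(H_\gamma)$. Sum out the other two gadgets, then average over an unbiased wire of $I_\gamma$. By (6), only configurations with $\psi_\gamma=0$ remain, and these contribute zero by (G2). The second term contributes at most $\eta$. Hence $\nu(\mathcal H)\le3\eta=6C^3\beta$.

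*Positivity.* Let $U$ contain at most $m-1$ spins, and put $T_\gamma=U\cap Y_\gamma$. The marginal of (5) on $U$ is obtained by replacing each $\kappa_\gamma$ and $P_\gamma$ by its marginal on $T_\gamma$, and summing over the wires outside $U$.

Call a wire *unread* if it lies outside $U$ and none of the three marginals $\kappa_{\gamma,T_\gamma}$ depends on it. For any unread wire $w$, we may replace $\varphi$ by $\mathbb E_w\varphi$ in this sum.

**Case 1: every $|T_\gamma|<0.7m$.** By (G3), at most $|U\cap I|+\sum_\gamma|T_\gamma|\le m-1$ wires are read. Choose an unread wire $w$. By (6) and (G3),
$$(\mathbb E_w\varphi)\prod_\gamma\kappa_{\gamma,T_\gamma}+\eta\prod_\gamma P_{\gamma,T_\gamma}\ge(\eta-2\beta C^3)\prod_\gamma P_{\gamma,T_\gamma}=0.$$

**Case 2: some $|T_\gamma|\ge0.7m$, say for $\gamma=1$.** Then $|U\setminus T_1|<0.3m$, so (G3) applies to $T_2$ and $T_3$. Since $\kappa_1$ does not depend on $I_1$, fewer than $0.3m$ wires of $I_1$ are read. Choose an unread unbiased wire $w\in I_1$.

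By (6), $\mathbb E_w\varphi$ is nonnegative, and it vanishes unless $\psi_1=0$. When $\psi_1=0$, we have $\kappa_1=P_1\ge0$. The other two marginals are nonnegative by (G3). So both terms of (5) have nonnegative marginals on $U$. □

### 8.3 Proofs of results from §6: Higher-order models

**Proof of Theorem 10.** The upper bound follows from Theorem 4 and (1). For $k=2$, the lower bound follows from Theorem 9, since $\bar{\mathcal H}=O(r)$. For $k\ge4$, it suffices to prove (4), which gives
$$\rho_k(r)\ge\frac{1/2-\bar F}{-\bar F}=1+\frac1{2|\bar F|}.$$
We take $m=r+1$. We use the standard fact that, for even $l$, an average of $u$ independent spins has $l$th central moment $O_l(u^{-l/2})$.

*The original root.* Take $\nu$ from Lemma 8, and fix all spins of $J_0$ to $+1$. The result is $r$-positive and has $\tau_0=1$. Each $\tau_\gamma$ has mean 1 under $\pi_\beta$. Hence, for large $r$,
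$$\nu(F)\ge1-5^{k-2}\cdot6C^3\beta-O_k(u^{-k/2})=\tfrac34-O_k(u^{-k/2})\ge\tfrac12.$$

*A wire as root.* Define
$$A=\mathbb 1\big[|\tau_0|\ge\tfrac35\big],\qquad B_\gamma=\mathbb 1\big[|\tau_\gamma|\ge\tfrac25\big],\qquad D_\gamma=\big(5(\tau_0-\tau_\gamma)\big)^k.$$
The following inequalities hold pointwise. Each involves only the spins listed beside it.
$$\begin{aligned}
(5\tau_0)^{k-2}\psi_\gamma&\ge B_\gamma\psi_\gamma-D_\gamma&&\text{on }J_0\cup S_\gamma,\\
\textstyle\sum_\gamma B_\gamma\psi_\gamma&\ge B_1B_2B_3&&\text{on }I,\\
B_1B_2B_3&\ge A-\textstyle\sum_\gamma D_\gamma&&\text{on }J_0\cup J_1\cup J_2\cup J_3,\\
A&\ge\tau_0^{k-2}(2\tau_0^2-1)&&\text{on }J_0.
\end{aligned}$$

- The first is clear if $|\tau_0|\ge1/5$ or $B_\gamma=0$. In the remaining case, $D_\gamma\ge1$.
- The second follows from (2).
- For the third, $A=1$ and $B_\gamma=0$ together imply $D_\gamma\ge1$.
- The fourth holds because $|\tau_0|\le1$, and $2\tau_0^2<1$ when $A=0$.

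Let $\nu$ be feasible for a root $j\in I$. It is positive on $I$. Each of the other listed sets has at most $r$ spins, so all four inequalities hold under $\nu$.

By (G1), $(5\tau_0)^{k-2}(H_\gamma-\psi_\gamma)$ is a sum of nonnegative functions of at most $0.81m\le r$ spins. Combining these facts,
$$\nu\big((5\tau_0)^{k-2}\mathcal H\big)\ge\sum_\gamma\nu\big((5\tau_0)^{k-2}\psi_\gamma\big)\ge\nu\big(\tau_0^{k-2}(2\tau_0^2-1)\big)-2\sum_\gamma\nu(D_\gamma).$$
That is, $\nu(F)\le0$. Since $u$ is even, some configuration has $\tau_0=\tau_1=\tau_2=\tau_3=0$, and there $F=0$. Thus $\mathrm{LP}^j_r(F)=\max F=0$.

*The mean.* The score $F$ is nonconstant with maximum 0, so $\bar F<0$. Under the uniform distribution, $\tau_0$ is independent of $\mathcal H$, and all four statistics $\tau$ have mean zero. Therefore
$$-\bar F\le\mathbb E[\tau_0^{k-2}]\,\big(1+5^{k-2}\bar{\mathcal H}\big)+O_k(u^{-k/2})=O_k(m^{2-k/2}).\qquad\square$$

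**Proof of Theorem 11.** The upper bound follows from Theorem 4 and (1).

For the lower bound, let $m_0$ be such that the results of §5 hold for all $m\ge m_0$, and assume $r+1\ge18(m_0+2)$. If $k<72$, Theorem 9 already gives the claim. So suppose $k\ge72$.

Let $m$ be the least integer with $m\ge m_0+4(r+1)/k$ and $m\equiv r+1\pmod 2$. Then
$$m\le\frac{r+1}9,\qquad m\le(m_0+6)\frac{r+1}k.$$
Let $\ell$ be the largest odd integer not exceeding $(r+1)/m$. Then $9\le\ell\le k/4$, and $r+1-\ell m$ is an even number in $[0,2m)$.

Take the base model with $m$ wires, and replace each spin by the product of its own group of new spins. Give the wire groups sizes $\ell$ or $\ell+2$, with total exactly $r+1$. Give every other group size $\ell+2$. Let $f$ be the score obtained from $-\mathcal H$.

All groups have odd size, so $f$ is flipping-invariant. Its order is at most $2\ell+4\le k$, and $\|f\|=\|\mathcal H\|\le3Cm$.

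*A root in a wire group.* Let $j$ lie in a wire group. The union of the wire groups is an $(r+1)$-cluster containing $j$. Each function in (G1) now involves at most
$$0.8m(\ell+2)\le\tfrac{44}{45}\,m\ell<r+1$$
spins. The proof of Theorem 9 therefore gives $\mathrm{LP}^j_r(f)=-1$.

*The original root.* Take $\nu$ from Lemma 8 with $\beta=0$. Lift it by choosing each group independently and uniformly, subject to having the prescribed product. Any proper subset of a group is then uniform, whatever that product is.

The wire groups are $m$ groups of smallest size, and together they contain $r+1$ spins. So a set of at most $r$ spins contains at most $m-1$ complete groups. Its marginal is nonnegative because $\nu$ is $(m-1)$-positive. Hence $\mathrm{LP}^0_r(f)\ge0$, and
$$\delta_k(r)\ge\frac1{3Cm}\ge\frac{1}{3C(m_0+6)}\cdot\frac{k}{r+1}.\qquad\square$$
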